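\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \ \ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{BSDEs with many default times and their applications to large credit portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study backward stochastic differential equations driven by a Brownian motion and $k$ default martingales, where $k$ is arbitrarily large. The intensities are bounded above and away from zero, and contagion of bounded total strength is allowed. The data depend on the defaults only through the current default state. Suppose that the generator dominates a multiple of the $\ell^1$ norm of the jump integrand, as it does for the upper price when each intensity is known only up to a fixed percentage. We show that a solution bounded by one is then determined by the Brownian motion and the default shocks of $N$ names, up to a time-averaged error of order $1/\log N$. The estimate is uniform in $k$ and in the claim, and its rate is optimal. For independent identical names we characterize the solid ambiguity sets that admit a uniform reduction to finitely many names. As applications, we obtain a law of large numbers for the upper price of every bounded symmetric claim and, for independent identical names, approximate hedges on boundedly many names and a large portfolio limit theorem for arbitrary bounded claims on the terminal default state.\\
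\par \textit{Keywords:} Backward stochastic differential equation, Default times, Intensity ambiguity, Contagion, Large portfolio, Junta theorem
\end{abstract}

\section{Introduction}

A portfolio credit derivative may refer to hundreds of names, and none of their default intensities is known exactly. The two difficulties are usually treated separately. Large portfolio theory fixes a model and studies special quantities, mainly the fraction of names in default (see e.g. \cite{BC, GSS, Go}). The theory of ambiguity treats general claims, for a fixed number of names.

In a defaultable market with $k$ names, the noise consists of a Brownian motion $B$ and the martingales $M^i$ obtained by compensating the default indicators $H^i_t=1_{\{\tau_i\le t\}}$. Peng and Xu \cite{PX} studied the BSDE
\begin{equation}\label{intro}
Y_t=\xi+\int_t^T g(s,Y_s,Z_s,\zeta_s)ds-\int_t^T Z_sdB_s-\int_t^T\zeta_sdM_s .
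\end{equation}
They proved existence, uniqueness and comparison. Their motivation was the upper price of $\xi$ under model uncertainty, in the spirit of Chen and Epstein \cite{CE}. If each intensity $\gamma^i$ is known only to lie between $(1-\delta)\gamma^i$ and $(1+\delta)\gamma^i$, the upper price solves (\ref{intro}) with
\begin{equation}\label{introg}
g=\delta\sum_{i=1}^k1_{\{\tau_i>t\}}\gamma^i_t|\zeta^i_t|.
\end{equation}
Later work covers investment and nonlinear pricing with several defaults \cite{JKP,GW}, robust valuation adjustments \cite{BCS}, and ordered defaults under nondominated priors \cite{BMO}.

The Lipschitz constant of (\ref{introg}) in the sense of \cite{PX} is of order $\sqrt k$. So the usual estimates give nothing for a large portfolio, and the solution is in general a function of $2^k$ default states. We are interested in what the upper price of an arbitrary claim looks like when $k$ is large.

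In this paper, we show that it depends essentially on a bounded number of names. Each default is triggered by an independent exponential variable, which we call the shock of the name. Let $\Pi_S$ average out the shocks of the names outside a set $S$. Assume that the intensities are bounded above and away from zero and that the total contagion received and exerted by each name is bounded. Then for every claim $\xi=h(B,H_T)$ with $|h|\le1$ there is a list $S_t$ of at most $N$ names, increasing in time and adapted to $B$, such that
\begin{equation}\label{intromain}
E\int_0^T|Y_t-\Pi_{S_t}Y_t|\,dt\le\frac{C}{\delta\log N}.
\end{equation}
The constant does not depend on $k$, on the dimension of $B$, or on $h$. No continuity, monotonicity or symmetry of $h$ is required, and the contagion need not be weak. The rate in $N$ is optimal. Without ambiguity the statement is false, already for a digital tranche.

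For independent identical names we also determine which solid ambiguity sets have this effect. They are those for which the ambiguity premium of a diversified exposure of unit Euclidean norm is forced to infinity. In particular, the reduction fails for such sets when the Lipschitz condition of \cite{PX} holds uniformly in $k$.

We give three applications. First, the upper price of a bounded claim that treats all names alike, in a model with the same symmetry, is asymptotically a function of $B$ alone. The other two concern independent identical names. A seller who receives the upper price can approximately cover the model value of the claim, up to any date before maturity, by trading protection on boundedly many names. Finally, after relabelling, every sequence of upper prices of claims bounded by one has a convergent subsequence. The limit solves a BSDE with countably many default times and an additional monotone process, and it has no Gaussian part.

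The proof of (\ref{intromain}) rests on Friedgut's junta theorem \cite{F}, a descendant of \cite{KKL}. It says that a Boolean function of independent bits with bounded total influence is close to a function of boundedly many bits. Our starting observation is that (\ref{introg}) is the total influence of the price, so that the equation itself bounds its time integral. For monotone claims this is the Margulis--Russo formula, which underlies the sharp threshold theorem of Friedgut and Kalai \cite{FK}. Under contagion the law of $H_t$ is not a product measure. Influence inequalities for dependent variables are known under mixing assumptions \cite{KLMM}, which we do not make. Instead we control the dependence of the default times on the shocks, conditionally on the current default state (Lemma \ref{lem:var}). Name-by-name ambiguity is a continuous time relative of the sources of Santha and Vazirani \cite{SV}. To our knowledge, these ideas have not previously been used to describe solutions of BSDEs.

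The paper is organized as follows. Section \ref{sec:pre} sets up the model. Section \ref{sec:bsde} starts with an example, proves (\ref{intromain}) and its optimality, and then treats general ambiguity sets. Section \ref{sec:app} contains the applications. Two lemmas on functions of independent variables are proved in the Appendix.

\section{Notations and assumptions}\label{sec:pre}

Fix $T>0$. Let $B$ be a $d$-dimensional Brownian motion with augmented natural filtration $\mathbb F=(\cF_t)$. Let $\cE_1,\dots,\cE_k$ be independent standard exponential variables, independent of $B$. These are the \emph{shocks}. We work on the product of the Wiener space and $(0,\infty)^k$.

A default state is a point $x\in\{0,1\}^k$. For a function $f$ of the state, $\Delta_if(x)$ is the value of $f$ with $x_i$ set to $1$ minus its value with $x_i$ set to $0$. We assume the following.

\medskip
$(\mathbf A)$ \textit{For each $i$ and $x$, $\gamma^i_t(x)$ is an $\mathbb F$-progressive process that does not depend on $x_i$, and $0<\ug\le\gamma^i_t(x)\le\og$.}

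$(\mathbf C)$ \textit{There are constants $c_{ij}\ge0$ and $\Lambda$ such that}
$$|\Delta_j\gamma^i_t(x)|\le c_{ij},\qquad \max_i\sum_jc_{ij}\le\Lambda,\qquad\max_j\sum_ic_{ij}\le\Lambda .$$

Condition $(\mathbf C)$ allows mean-field contagion ($c_{ij}=\Lambda/k$) and contagion on a network of bounded degree. The setting of \cite{PX} corresponds to $\Lambda=0$.

Put $\gamma^i_t=\gamma^i_T$ for $t>T$. The default times are obtained one after another by the total hazard construction (see \cite{Y}):
\begin{equation}\label{hazard}
\cE_i=\int_0^{\tau_i}\gamma^i_s(H_s)ds,\qquad H^i_s=1_{\{\tau_i\le s\}} .
\end{equation}
Given $B$, the process $H$ is a Markov chain in which a surviving name $i$ defaults at rate $\gamma^i_t(H_t)$. Let $\mathbb G=(\cG_t)$ be the augmented filtration of $(B,H)$. Then $B$ is a $\mathbb G$-Brownian motion and
$$M^i_t=H^i_t-\int_0^t1_{\{\tau_i>s\}}\gamma^i_s(H_s)ds$$
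is a $\mathbb G$-martingale.

For $S\subset\{1,\dots,k\}$, the operator $\Pi_S$ integrates out the shocks $\cE_i$, $i\notin S$, keeping $B$ and the other shocks fixed. The set $S$ may depend on $B$. Since $\Pi_S$ is a contraction of $L^1$,
\begin{equation}\label{best}
E|X-\Pi_SX|\le2E|X-X'|\quad\hbox{whenever }\Pi_SX'=X'.
\end{equation}

The equation considered is
\begin{equation}\label{bsde}
Y_t=h(H_T)+\int_t^Tg(s,H_s,Y_s,Z_s,\zeta_s)ds-\int_t^TZ_sdB_s-\int_t^T\zeta_sdM_s .
\end{equation}
For each state $x$, the variable $h(x)$ belongs to $L^2(\cF_T)$ and $g(\cdot,x,y,z,\varsigma)$ is $\mathbb F$-progressive. We write $\xi=h(H_T)$ and assume, as in \cite{PX}:

(a) $E\int_0^T|g(t,x,0,0,0)|^2dt<\infty$ for every $x$;

(b) $g$ is Lipschitz in $(y,z,\varsigma)$, uniformly in $(\omega,t,x)$, when $\varsigma$ is measured by $(\sum_i(1-x_i)\gamma^i_t(x)|\varsigma^i|^2)^{1/2}$.

\noindent The constant in (b) may depend on $k$. It enters none of our estimates.

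The following decomposition is of a familiar type (compare \cite{JKP}).

\begin{proposition}\label{prop:exist}
Equation (\ref{bsde}) has a unique square integrable solution. There are continuous $\mathbb F$-adapted processes $u_t(x)$ such that
$$Y_t=u_t(H_t),\qquad\zeta^i_t=(1-H^i_{t-})\Delta_iu_t(H_{t-}).$$
\end{proposition}

\begin{proof}
By \cite{PP}, the system of $2^k$ Brownian BSDEs
\begin{align*}
-du_t(x)={}&\Big[\sum_i(1-x_i)\gamma^i_t(x)\Delta_iu_t(x)+g\big(t,x,u_t(x),v_t(x),(\Delta_iu_t(x))_i\big)\Big]dt\\
&-v_t(x)dB_t,\qquad u_T(x)=h(x),
\end{align*}
has a unique solution. Between defaults, $u_t(H_t)$ follows the equation of the current state, and at $\tau_i$ it jumps by $\zeta^i_{\tau_i}$. Hence it solves (\ref{bsde}) with $Z_t=v_t(H_{t-})$. Uniqueness follows from It\^o's formula applied to $e^{\beta t}|Y_t-Y'_t|^2$, as in \cite[Lemma 3.1]{PX}.
\end{proof}

If $\Lambda=0$, it follows that $\Pi_SY_t=E[Y_t\,|\,\cF_t\vee\sigma(H^i_t:i\in S)]$ for each fixed $S$.

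An \emph{ambiguity set} is a compact set $\Theta\subset(-1,1)^k$ containing $0$. The \emph{upper price} is the solution of (\ref{bsde}) with
$$g=\max_{w\in\Theta}\sum_i(1-x_i)\gamma^i_t(x)w_i\varsigma^i .$$
For a predictable $\Theta$-valued process $w$, Girsanov's theorem gives a measure $P^w$ under which $B$ is a Brownian motion and name $i$ has intensity $(1+w^i)\gamma^i$. The process $Y$ is a supermartingale under each $P^w$, and a martingale when $w$ attains the maximum. Thus
\begin{equation}\label{upper}
Y_t=\mathop{\rm ess\,sup}_wE^w[\xi\,|\,\cG_t]\ \ge\ \bar Y_t:=E[\xi\,|\,\cG_t].
\end{equation}
We call $\bar Y$ the \emph{reference price}. If $|h|\le1$, then $|Y|\le1$. The \emph{$\delta$-upper price} corresponds to $\Theta=[-\delta,\delta]^k$ with $0<\delta<1$, that is, to (\ref{introg}).

In the \emph{homogeneous model}, all intensities equal a constant $\gamma$ and $h$ is deterministic. There we write $p_t=1-e^{-\gamma t}$.

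\section{BSDE with many default times}\label{sec:bsde}

\subsection{An example}\label{sec:example}

Consider the homogeneous model and let $L_t=k^{-1}\sum_iH^i_t$.

First take the digital tranche $\xi=1_{\{L_T\ge p_T\}}$ without ambiguity. For $0<t<T$, its price is a function of $\sqrt k(L_t-p_t)$, and it has a nondegenerate limit law by the central limit theorem. A bounded number of names has no effect on this limit. So $E|\bar Y_t-\Pi_S\bar Y_t|$ stays away from zero if $|S|$ stays bounded.

Now let $h$ be any nondecreasing function of the state. Its linear price under the intensity $(1+\delta)\gamma$ is nondecreasing in the state, so its jump integrand is nonnegative. It therefore solves (\ref{bsde}) with generator (\ref{introg}), and it is the $\delta$-upper price. Under $P$ on $[0,t]$ and the higher intensity afterwards, each name defaults by $T$ with probability
\begin{equation}\label{pi}
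\pi_t=1-e^{-\gamma T-\delta\gamma(T-t)} .
\end{equation}
For $\xi=\varphi(L_T)$, with $\varphi$ bounded and nondecreasing, the law of large numbers gives
\begin{equation}\label{exlimit}
Y_t\longrightarrow\varphi(\pi_t)\quad\hbox{in probability, if $\varphi$ is continuous at $\pi_t$.}
\end{equation}
The Gaussian fluctuations have disappeared from the price. On the other hand, the price of $\xi=H^1_T$ depends on the first name for every $k$. We shall see that for general claims, too, only a few names keep an individual effect.

\subsection{Reduction to boundedly many names}

For the generator we introduce a lower bound. (The letter (c) denotes the comparison condition in \cite{PX}, which we do not need.)

(d) There are $\delta\in[0,1]$ and $K\ge0$ such that, for $|y|\le1$,
$$g(t,x,y,z,\varsigma)\ge\delta\sum_i(1-x_i)\gamma^i_t(x)|\varsigma^i|-K(1+|z|).$$

From now on $C$ denotes a constant depending only on $T,K,\ug,\og,\Lambda$.

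\begin{theorem}\label{thm:main}
Assume $(\mathbf A)$, $(\mathbf C)$, (a), (b), and (d) with $\delta>0$. Suppose that the solution of (\ref{bsde}) satisfies $|Y|\le1$. Then for every integer $N\ge2$ there is a nondecreasing $\mathbb F$-adapted family of sets $S_t\subset\{1,\dots,k\}$, with $|S_T|\le N$, such that
$$E\int_0^T|Y_t-\Pi_{S_t}Y_t|\,dt\le\frac C{\delta\log N}.$$
If the intensities, $g$ and $h$ are deterministic, $S_t$ can be taken to be a fixed set $S$.
\end{theorem}

We begin with the a priori estimates.

\begin{lemma}\label{lem:apriori}
Assume (d), with $\delta=0$ allowed, and $|Y|\le1$. Then
\begin{gather}
E\int_0^T\Big(|Z_t|^2+\sum_i|\zeta^i_t|^2+\delta\sum_i|\zeta^i_t|\Big)dt\le C,\label{est1}\\
\int_0^{T-s}E|Y_{t+s}-Y_t|\,dt\le C\sqrt s,\qquad0<s<T.\label{est2}
\end{gather}
\end{lemma}

\begin{proof}
Let $g_t$ be the generator evaluated along the solution. Apply It\^o's formula to $(1-Y)^2$. Since $0\le1-Y\le2$,
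\begin{align*}
E\int_0^T\Big(|Z_t|^2+\sum_i\gamma^i_t(H_t)|\zeta^i_t|^2\Big)dt&\le4-2E\int_0^T(1-Y_t)g_tdt\\
&\le4+4KE\int_0^T(1+|Z_t|)dt .
\end{align*}
Young's inequality bounds the left side by $C$. Next, $E\int_0^Tg_tdt=Y_0-E\xi\le2$. Together with (d), this gives the rest of (\ref{est1}) and also $E\int_0^T|g_t|dt\le C$.

In (\ref{est2}), the drift of $Y$ contributes at most $sE\int_0^T|g_t|dt$. By the Cauchy--Schwarz inequality and (\ref{est1}), the martingale part contributes at most $C\sqrt s$.
\end{proof}

The next lemma is a junta theorem for the default state at a fixed time. Its assumptions hold conditionally on $B$.

\begin{lemma}\label{lem:var}
Let the intensities be deterministic and satisfy $(\mathbf A)$ and $(\mathbf C)$. For $0<t\le T$, $f:\{0,1\}^k\to[-1,1]$ and $N\ge2$,
$$\min_{|S|\le N}E|f(H_t)-\Pi_Sf(H_t)|\le\frac C{\log N}\Big(1+\sum_jE\big[(1-H^j_t)|\Delta_jf(H_t)|\big]\Big).$$
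\end{lemma}

\begin{proof}
\emph{Step 1: dependence of the default times on the shocks.} Let $\tau,\tau'$ be the solutions of (\ref{hazard}) for two shock vectors $e,e'$, with states $H,H'$. If $\tau_j\le\tau'_j$, then
$$e'_j-e_j=\int_{\tau_j}^{\tau'_j}\gamma^j_s(H'_s)ds+\int_0^{\tau_j}\big(\gamma^j_s(H'_s)-\gamma^j_s(H_s)\big)ds .$$
By symmetry, in either case,
$$\ug|\tau_j-\tau'_j|\le|e_j-e'_j|+\sum_lc_{jl}|\tau_l-\tau'_l|\,1_{\{\tau_l\wedge\tau'_l<\tau_j\wedge\tau'_j\}} .$$
The order relation in the indicator has no cycles. Iteration therefore shows that $e\mapsto\tau(e)$ is Lipschitz, with a constant that may depend on $k$. For almost every $e$, the map is differentiable and the $\tau_j$ are distinct. At such points
$$\ug\Big|\frac{\partial\tau_j}{\partial e_i}\Big|\le1_{\{i=j\}}+\sum_lc_{jl}\Big|\frac{\partial\tau_l}{\partial e_i}\Big|1_{\{\tau_l<\tau_j\}} .$$
It follows that $\partial\tau_j/\partial e_i=0$ unless $\tau_i\le\tau_j$. It also follows that
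\begin{equation}\label{D}
D_j:=\sum_i\Big|\frac{\partial\tau_j}{\partial e_i}\Big|\le\sum_{n\ge0}\ug^{-n-1}\sum_{l_1,\dots,l_n}c_{jl_1}c_{l_1l_2}\cdots c_{l_{n-1}l_n}1_{\{\tau_j>\tau_{l_1}>\dots>\tau_{l_n}\}},
\end{equation}
where the term $n=0$ is $1/\ug$. Let $D_j(t)$ denote the right side with the indicator replaced by that of $\{t\ge\tau_{l_1}>\dots>\tau_{l_n}\}$. It is determined by the history up to $t$.

\emph{Step 2: conditioning on the state.} We claim that
\begin{equation}\label{condD}
E[D_j(t)\,|\,H_t]\le C.
\end{equation}
Fix a state $x$ and put $J=\{l:x_l=1\}$. Given $H_t=x$, the vector $(\tau_l)_{l\in J}$ has a density on $(0,t]^J$ proportional to
$$\prod_{l\in J}\gamma^l_{\tau_l}(H_{\tau_l-})\,\exp\Big(-\sum_{i=1}^k\int_0^{\tau_i\wedge t}\gamma^i_s(H_s)ds\Big).$$
Move one time $\tau_l$ within $(0,t]$. Its own factor changes by a ratio of at most $\og/\ug$. The factor of another name $i$ changes by a ratio of at most $1+c_{il}/\ug$. The exponent changes by at most $\og T+T\sum_ic_{il}$. By the column bound in $(\mathbf C)$, the density changes by a ratio of at most
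$$R=(\og/\ug)\exp\big(\Lambda/\ug+(\og+\Lambda)T\big).$$
So the conditional density of $\tau_l$, given $H_t=x$ and all the other times, is at most $R/t$. By averaging, the same holds given $H_t=x$ and only some of the other times. Any $n$ distinct coordinates thus have a joint density bounded by $(R/t)^n$, and
$$P(t\ge\tau_{l_1}>\dots>\tau_{l_n}\,|\,H_t=x)\le R^n/n!\,.$$
This probability is zero if an index is repeated or lies outside $J$. By the row bound in $(\mathbf C)$, we obtain (\ref{condD}) with the constant $\ug^{-1}e^{R\Lambda/\ug}$.

\emph{Step 3: smoothing.} Let $\tilde f$ be the multilinear extension of $f$ to $[0,1]^k$. Let $\chi$ equal $1$ on $[0,t]$, equal $0$ on $[t+\varepsilon,\infty)$, and be affine in between. Put
$$F_\varepsilon=\tilde f(\chi(\tau_1),\dots,\chi(\tau_k)),$$
viewed as a function of the independent uniform variables $U_i=e^{-\cE_i}$. Then $|F_\varepsilon|\le1$ and $F_\varepsilon\to f(H_t)$ almost surely as $\varepsilon\to0$.

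By Step 1, $\partial F_\varepsilon/\partial e_i$ vanishes unless $\tau_i\le t+\varepsilon$, and in that case $\cE_i\le\og(t+\varepsilon)$. Hence $F_\varepsilon$ is Lipschitz in $U$, and
$$V_\varepsilon:=\sum_iE\Big|\frac{\partial F_\varepsilon}{\partial U_i}\Big|\le\frac{e^{\og(t+\varepsilon)}}\varepsilon\sum_jE\big[1_{\{t<\tau_j<t+\varepsilon\}}|\partial_j\tilde f|\,D_j\big].$$
For fixed $k$, the $D_j$ are bounded, and two or more defaults occur in $(t,t+\varepsilon)$ with probability $O(\varepsilon^2)$. That event contributes $O(\varepsilon)$ to the right side. If $j$ is the only default in the interval, then $\partial_j\tilde f=\Delta_jf(H_t)$, and $D_j\le D_j(t)$ by (\ref{D}). Moreover,
$$P(t<\tau_j<t+\varepsilon\,|\,\cG_t)\le\og\varepsilon(1-H^j_t).$$
Using (\ref{condD}), we get
\begin{align*}
\limsup_{\varepsilon\to0}V_\varepsilon&\le\og e^{\og T}\sum_jE\big[(1-H^j_t)|\Delta_jf(H_t)|D_j(t)\big]\\
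&\le C\sum_jE\big[(1-H^j_t)|\Delta_jf(H_t)|\big].
\end{align*}
Apply Lemma \ref{lem:bv} of the Appendix to $F_\varepsilon$ and let $\varepsilon\to0$. As there are finitely many sets $S$, the result follows.
\end{proof}

To pass from one time to the whole interval, define
$$r_N(t)=E\Big[\min_{|S|\le N}E\big[|Y_t-\Pi_SY_t|\,\big|\,\cF_t\big]\Big].$$
Conditioning on $\cF_t$ here is the same as conditioning on the whole path of $B$.

\begin{lemma}\label{lem:list}
Under the assumptions of Lemma \ref{lem:apriori}, for all integers $m,N\ge1$ there is a nondecreasing $\mathbb F$-adapted family $S_t$, with $|S_T|\le mN$, such that
$$E\int_0^T|Y_t-\Pi_{S_t}Y_t|\,dt\le2\int_0^Tr_N(t)dt+\frac C{\sqrt m}.$$
If the data are deterministic, the same holds with a fixed set.
\end{lemma}

\begin{proof}
Let $S^*_t$ be the first minimizer in the definition of $r_N(t)$, for a fixed ordering of the subsets. It is $\cF_t$-measurable. Put $\ell=T/m$ and, for $\vartheta\in(0,\ell)$,
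$$t_j=\vartheta+j\ell\quad(0\le j<m),\qquad S_t=\bigcup_{t_j\le t}S^*_{t_j}.$$
For $t_j\le t<(t_j+\ell)\wedge T$, inequality (\ref{best}) with $X'=\Pi_{S^*_{t_j}}Y_{t_j}$ gives
$$E|Y_t-\Pi_{S_t}Y_t|\le2E|Y_t-Y_{t_j}|+2r_N(t_j).$$
The interval $[0,\vartheta)$ contributes at most $2\ell$. Integrate in $t$ and average over $\vartheta$. The result is at most
$$2\ell+\frac2\ell\int_0^\ell\int_0^{T-s}E|Y_{t+s}-Y_t|\,dt\,ds+2\int_0^Tr_N(t)dt .$$
By (\ref{est2}), some $\vartheta$ gives the stated bound. For deterministic data the sets $S^*_{t_j}$ are deterministic, and the argument applies with $S_T$ in place of $S_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $t>0$. Given $B$, every state has positive probability at time $t$. Hence $|u_t(x)|\le1$ for all $x$, almost surely. Apply Lemma \ref{lem:var}, conditionally on $B$, to $f=u_t$. By Proposition \ref{prop:exist},
$$r_N(t)\le\frac C{\log N}\Big(1+E\sum_j|\zeta^j_t|\Big).$$
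Then (\ref{est1}) gives
\begin{equation}\label{rN}
\int_0^Tr_N(t)dt\le\frac C{\delta\log N}.
\end{equation}
For $N\ge4$, use Lemma \ref{lem:list} with both parameters equal to $\lfloor\sqrt N\rfloor$. For $N<4$ the assertion is trivial.
\end{proof}

\begin{remark}
Condition (d) requires no convexity. It permits bounded running payoffs, bounded discount rates and bounded ambiguity about the drift of $B$. It also holds for the Hamiltonian of a game as in \cite{PX}, with bounded Girsanov drift and running cost, if the maximizer can produce every relative change $w\in[-\delta,\delta]^k$ of the intensities whatever the minimizer does. Lower prices are treated by changing signs.

The measure $P$ is not special either. Let $\gamma'$ be other intensities satisfying $(\mathbf A)$ and $(\mathbf C)$, with $|\gamma'-\gamma|\le\delta\gamma/2$. In that model, the functions $u_t(x)$ of the $\delta$-upper price solve an equation satisfying (d) with $\delta/3$. So the theorem applies there too, with a possibly different list.
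\end{remark}

\begin{remark}
The lower bound on the intensities cannot be dropped. With intensities $1/k$, the $\delta$-upper price of a first-to-default claim is $1-e^{-(1+\delta)(T-t)}$ before the first default and $1$ afterwards. No bounded set of names accounts for that default. Nor can arbitrary dependence on past states be allowed. A digital tranche observed at $T/2$ and paid at $T$ has a price equal to its payoff on $[T/2,T]$.
\end{remark}

The rate is optimal. The example is the tribes function familiar from \cite{KKL}, and its error is located near maturity.

\begin{proposition}\label{prop:sharp}
In the homogeneous model there is $c=c(\gamma,T)>0$ with the following property. For every $N\ge2$ and $\delta\in(0,1)$, there are $k$ and $h:\{0,1\}^k\to\{0,1\}$ whose $\delta$-upper price satisfies
$$\int_0^Tr_N(t)dt\ge\frac c{\log N}.$$
\end{proposition}

\begin{proof}
Write $p=p_T$. Let $n$ be the least integer with $p^{-n}\ge2N$, and put $m=\lceil p^{-n}\rceil$. Then $n\le C\log N$ and $1\le mp^n\le2$. Divide $k=mn$ names into $m$ baskets of size $n$. Let $h=1$ if all names of some basket are in default, and $h=0$ otherwise.

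If $|S|\le N$, at least $m/2$ baskets avoid $S$. Thus $\Pi_S\xi\ge1-(1-p^n)^{m/2}\ge1-e^{-1/2}$. Also $P(\xi=0)=(1-p^n)^m\ge e^{-4}$. Hence
$$E|\xi-\Pi_S\xi|\ge c_1:=e^{-4}(1-e^{-1/2}).$$
Both $Y_t$ and $\xi$ dominate $h(H_t)$, and $E\xi\le EY_t$. By Subsection \ref{sec:example}, $EY_t=1-(1-\pi_t^n)^m$. Therefore
$$E|Y_t-\xi|\le2\big(EY_t-Eh(H_t)\big)\le2m(\pi_t^n-p_t^n).$$
Both $\pi_t$ and $p_t$ are within $\gamma(T-t)$ of $p$. So there is $c_2\in(0,T)$, depending only on $\gamma$ and $T$, such that the last bound is at most $c_1/4$ when $T-t\le c_2/n$. For these $t$ we have $r_N(t)\ge c_1/2$.
\end{proof}

\subsection{General ambiguity sets}

In this subsection we work in the homogeneous model. For each $k$, let $\Theta_k$ be a \emph{solid} ambiguity set: if $w\in\Theta_k$ and $|w'_i|\le|w_i|$ for all $i$, then $w'\in\Theta_k$. Its support function $\sigma_k(a)=\max_{w\in\Theta_k}w\cdot a$ is nondecreasing in each $|a_i|$. Put
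$$\phi(\eta)=\inf\{\sigma_k(a):k\ge1,\ a\in\mathbb R^k,\ |a|_2=1,\ |a|_\infty\le\eta\}.$$
Thus $\gamma\phi(\eta)$ is the least premium rate for an exposure of unit Euclidean norm in which no name has weight above $\eta$. For the corresponding upper prices, put
$$\mathcal R(N)=\sup_k\ \sup_{|h|\le1}\ \min_{|S|\le N}E\int_0^T|Y_t-\Pi_SY_t|\,dt .$$

\begin{theorem}\label{thm:iff}
In the homogeneous model with solid ambiguity sets, $\mathcal R(N)\to0$ as $N\to\infty$ if and only if $\phi(\eta)\to\infty$ as $\eta\to0$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Here $g_t=\gamma\sigma_k(\zeta_t)\ge0$. So Lemmas \ref{lem:apriori} and \ref{lem:list} apply, and $E\int_0^T\sigma_k(\zeta_t)dt\le2/\gamma$. Fix a small $\eta>0$. Let $\alpha_t,\beta_t$ be the quantities of Lemma \ref{lem:split} for $f=u_t$ and $p=p_t$.

Let $a$ be obtained from $\zeta_t$ by deleting the coordinates of modulus greater than $\eta$. If $|a|_2\ge\sqrt\eta$, then $|a|_\infty\le\sqrt\eta\,|a|_2$, and hence
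$$\phi(\sqrt\eta)|a|_2\le\sigma_k(a)\le\sigma_k(\zeta_t).$$
Since $\alpha_t=E|a|_2$, this yields
$$\int_0^T\alpha_tdt\le T\sqrt\eta+\frac2{\gamma\phi(\sqrt\eta)}.$$
Also $\beta_t\le\eta^{-1}e^{\gamma T}E\sum_i|\zeta^i_t|^2$. By (\ref{est1}), $\int_0^T\beta_tdt\le C/\eta$.

Fix $t_0\in(0,T)$ and put $q_0=\min(p_{t_0},e^{-\gamma T})$. Apply Lemma \ref{lem:split} for $t\ge t_0$, and use $\beta^{1/2+c}\le1+\beta$. For every $s>0$ we get
$$\int_0^Tr_N(t)dt\le2t_0+\frac6{\sqrt{q_0}}\Big(T\sqrt\eta+\frac2{\gamma\phi(\sqrt\eta)}\Big)+\frac{Cs}\eta+N^{-c}\Big(T+\frac C\eta\Big),$$
with $c=c(s,q_0)>0$. Choose $t_0$, $\eta$, $s$ and $N$ in this order. The right side becomes arbitrarily small, uniformly in $k$ and $h$. Lemma \ref{lem:list} gives $\mathcal R(N)\to0$.

\emph{Necessity.} The function $\phi$ is monotone. If it does not tend to infinity, there are a constant $K_1$ and a sequence of vectors $a\in\mathbb R^k$, with $k$ varying, such that
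$$|a|_2=1,\qquad|a|_\infty\to0,\qquad\sigma_k(a)\le K_1.$$
Take $\xi=\sin(\sum_ia_i(H^i_T-p_T))$. Since $|\Delta_ih|\le|a_i|$ and the names are independent, the jump integrand of $\bar Y$ satisfies $|\bar\zeta^i|\le|a_i|$. Under every $P^w$, the drift of $\bar Y$ is therefore at most $\gamma K_1$. By (\ref{upper}), $0\le Y_t-\bar Y_t\le\gamma K_1(T-t)$. Also $E|\xi-\bar Y_t|^2\le\gamma(T-t)$. Hence
\begin{equation}\label{near}
E|Y_t-\xi|\le\gamma K_1(T-t)+\sqrt{\gamma(T-t)}.
\end{equation}
Let $|S|\le N$. Deleting the terms $i\in S$ from the sum changes $\xi$ by at most $N|a|_\infty$. So $|\Pi_S\xi-E\xi|\le2N|a|_\infty$. By the central limit theorem, uniformly in $S$,
$$E|\xi-\Pi_S\xi|\longrightarrow c_0:=E|\sin G|>0,$$
where $G$ is centered Gaussian with variance $p_T(1-p_T)$. Choose $t_1\in(0,T)$ so that (\ref{near}) is at most $c_0/4$ for $T-t\le t_1$. Then $\mathcal R(N)\ge c_0t_1/2$ for every $N$.
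\end{proof}

\begin{remark}
For $\Theta_k=\{w:|w|_q\le\delta\}$, the reduction holds exactly when $q>2$. Indeed $\sigma_k(a)=\delta|a|_{q'}$, with $q'$ conjugate to $q$. For $q'<2$ we have $\phi(\eta)\ge\delta\eta^{1-2/q'}$, and for $q'\ge2$ we have $\phi\le\delta$. More generally, if (b) holds with a constant independent of $k$, then $\phi$ is bounded and the reduction fails.
\end{remark}

\section{Application to large credit portfolios}\label{sec:app}

Throughout this section, $|h|\le1$ and $Y$ is the $\delta$-upper price.

\subsection{Symmetric claims}

A permutation $\varpi$ of the names acts on states by $(\varpi x)_{\varpi(i)}=x_i$. We call the data \emph{symmetric} if
$$h(\varpi x)=h(x),\qquad\gamma^{\varpi(i)}_t(\varpi x)=\gamma^i_t(x)$$
for all $\varpi$ in some transitive group. Exchangeable portfolios are an example. So is a translation invariant claim on a discrete torus with translation invariant contagion.

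Peng's law of large numbers under sublinear expectation \cite{P} concerns functions of an empirical mean. The next result, which describes the price process under $P$, applies to any symmetric claim.

\begin{theorem}\label{thm:sym}
Assume $(\mathbf A)$ and $(\mathbf C)$, and let the data be symmetric, with $k\ge2$. Then
\begin{equation}\label{lln}
E\int_0^T\big|Y_t-E[Y_t\,|\,\cF_t]\big|\,dt\le\frac C{\delta\log k}.
\end{equation}
If in addition the intensities and $h$ are deterministic, then for $t<T$ and $\varepsilon>0$,
\begin{equation}\label{trap}
P\Big(\sup_{s\le t}\bar Y_s\ge Y_0+\varepsilon\Big)\le\frac C{\varepsilon\delta(T-t)\log k}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $k\ge5$. Let $N$ be the largest integer with $N^2<k$. By uniqueness, $u_t$ is invariant under the group. So $Y_t$ is invariant under the corresponding permutations of the shocks.

Fix the path of $B$ and a set $S$ with $|S|\le N$. For a uniformly chosen group element, the mean of $|\varpi S\cap S|$ is $|S|^2/k<1$. Some $\varpi S$ is therefore disjoint from $S$, and then $\Pi_S\Pi_{\varpi S}=\Pi_\emptyset$. In $L^1$ of the shocks,
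$$\|Y_t-\Pi_\emptyset Y_t\|\le\|Y_t-\Pi_SY_t\|+\|Y_t-\Pi_{\varpi S}Y_t\|=2\|Y_t-\Pi_SY_t\|.$$
Since $\Pi_\emptyset Y_t=E[Y_t\,|\,\cF_t]$, estimate (\ref{lln}) follows from (\ref{rN}).

For deterministic data, $E[Y_s\,|\,\cF_s]=EY_s\le Y_0$. As $\bar Y_s\le Y_s$, we have
$$E(\bar Y_s-Y_0)^+\le E|Y_s-EY_s|.$$
The left side is nondecreasing in $s$. Average over $s\in[t,T]$, use (\ref{lln}), and apply Doob's inequality.
\end{proof}

Apply (\ref{trap}) to $\xi$ and to $-\xi$. For any fixed $\delta>0$ and large $k$, the reference price then stays, with high probability, within $\varepsilon$ of the interval between the initial lower and upper prices, up to any fixed date before maturity. So, for deterministic symmetric data, a claim can have a narrow initial price interval only if its reference price hardly moves before that date.

\subsection{Hedging with boundedly many names}

For the rest of the section we use the homogeneous model. Suppose that protection on a surviving name can be bought at the rate $(1+\delta)\gamma$ and sold at the rate $(1-\delta)\gamma$, and that cash earns no interest. An investor who holds $\eta^i$ units of protection on the names $i\in S$, and whose cumulative consumption is $A$, has wealth
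\begin{equation}\label{wealth}
X_t=X_0+\sum_{i\in S}\int_0^t\eta^i_sdM^i_s-\delta\gamma\sum_{i\in S}\int_0^t1_{\{\tau_i>s\}}|\eta^i_s|ds-A_t .
\end{equation}
Here $A$ is nondecreasing and $A_0=0$.

\begin{theorem}\label{thm:hedge}
In the homogeneous model, for every $N\ge2$ there is a set $S$ of at most $N$ names and a wealth process (\ref{wealth}) with the following properties. It starts from $X_0=Y_0$, the strategy observes only the names in $S$, and for all $t<T$ and $\varepsilon>0$,
$$P\Big(\sup_{s\le t}(\bar Y_s-X_s)\ge\varepsilon\Big)\le\frac C{\varepsilon\delta(T-t)\log N}.$$
\end{theorem}

\begin{proof}
By Proposition \ref{prop:exist}, $u$ is deterministic and
$$\partial_tu+\gamma\sum_i(1-x_i)\big(\Delta_iu+\delta|\Delta_iu|\big)=0.$$
For any $S$, put $v(t,x_S)=E\,u_t(x_S,H^{S^c}_t)$. Then $X_t:=\Pi_SY_t=v(t,H^S_t)$. When $v$ is differentiated in $t$, the evolution of $H^{S^c}$ cancels the linear terms with $i\notin S$. Drop the remaining terms with $i\notin S$ and use Jensen's inequality for the others. This gives
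\begin{equation}\label{super}
\partial_tv+\gamma\sum_{i\in S}(1-x_i)\big(\Delta_iv+\delta|\Delta_iv|\big)\le0 .
\end{equation}
By It\^o's formula, $X$ satisfies (\ref{wealth}) with $\eta^i_t=(1-H^i_{t-})\Delta_iv(t,H^S_{t-})$ and $X_0=Y_0$.

Take $S$ from Theorem \ref{thm:main}. The process $(\bar Y-X)^+$ is a submartingale and is dominated by $|Y-X|$. Hence
$$E(\bar Y_t-X_t)^+\le\frac1{T-t}E\int_t^T|Y_s-X_s|ds\le\frac C{\delta(T-t)\log N}.$$
Doob's inequality completes the proof.
\end{proof}

\subsection{The large portfolio limit}

Let $\tau_1,\tau_2,\dots$ be independent with constant intensity $\gamma$, and let $\mathbb G$ now be their augmented filtration. A claim on $k$ names is written on the first $k$ of them. To relabel it is to compose $h$ with a permutation of these names.

\begin{theorem}\label{thm:limit}
Let $h_n:\{0,1\}^{k_n}\to[-1,1]$ be arbitrary, and let $Y^n$ be the $\delta$-upper prices in the homogeneous model. After relabelling each claim and passing to a subsequence,
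$$E\int_0^T|Y^n_t-Y_t|\,dt\to0,$$
where, for $0\le t<T$,
\begin{equation}\label{limitbsde}
Y_t=Y_0-\delta\gamma\int_0^t\sum_{i=1}^\infty1_{\{\tau_i>s\}}|\zeta^i_s|ds+\sum_{i=1}^\infty\int_0^t\zeta^i_sdM^i_s-A_t .
\end{equation}
Here $\zeta$ is predictable, $A$ is predictable and nondecreasing with $A_0=0$, and
$$E\int_0^T\sum_i1_{\{\tau_i>s\}}|\zeta^i_s|ds\le\frac2{\delta\gamma}.$$
In particular, $Y$ has paths of finite variation.
\end{theorem}

\begin{proof}
Write $\Pi_j$ for $\Pi_{\{1,\dots,j\}}$. For each $n$, take the sets of Theorem \ref{thm:main} with $N=2,4,8,\dots$, and number the names in their order of first appearance. The set with $N=2^r$ is then contained in $\{1,\dots,2^{r+1}\}$. By (\ref{best}),
\begin{equation}\label{tight}
\sup_nE\int_0^T|Y^n_t-\Pi_jY^n_t|\,dt\le\frac C{\delta\log j},\qquad j\ge4.
\end{equation}

We have $\Pi_jY^n_t=v^{n,j}(t,H^1_t,\dots,H^j_t)$, where $|v^{n,j}|\le1$ and $v^{n,j}$ satisfies (\ref{super}). Thus $v^{n,j}(t,x)-2\gamma jt$ is nonincreasing in $t$. By Helly's theorem and a diagonal argument, along a subsequence $v^{n,j}$ converges pointwise for every $j$. Let $v^j$ be the right-continuous version of the limit on $[0,T)$. It satisfies (\ref{super}) in the sense of measures. Therefore $X^j_t=v^j(t,H^1_t,\dots,H^j_t)$ has the form (\ref{wealth}), with $S=\{1,\dots,j\}$, predictable integrands $\eta^{j,i}$ and predictable consumption.

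The identity $\Pi_jX^{j+1}_t=X^j_t$ passes to the limit. By martingale convergence in $j$, we can define $Y_t=\lim_jX^j_t$, and then $\Pi_jY_t=X^j_t$. This is a bounded supermartingale with right-continuous mean. We take its c\`adl\`ag version. The convergence of $Y^n$ to $Y$ follows from (\ref{tight}).

The martingale representation theorem \cite{K} extends to countably many independent names by density. Together with the Doob--Meyer decomposition, it gives
$$Y_t=Y_0+\sum_i\int_0^t\zeta^i_sdM^i_s-V_t,$$
where the martingale is square integrable and $V$ is predictable and nondecreasing, with $V_0=0$ and $EV_t\le2$. We take $\zeta^i=0$ after $\tau_i$, and likewise for $\eta^{j,i}$. By independence, $\Pi_j$ maps the martingale to $\sum_{i\le j}\int\Pi_j\zeta^idM^i$, and it maps $V$ to a predictable nondecreasing process. Uniqueness of the Doob--Meyer decomposition of $X^j$ now gives $\eta^{j,i}=\Pi_j\zeta^i$ and
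$$\Pi_j(V_t-V_s)\ge\delta\gamma\int_s^t\sum_{i\le j}|\Pi_j\zeta^i_r|dr,\qquad s<t.$$
Let $j\to\infty$. Martingale convergence and Fatou's lemma yield
$$V_t-V_s\ge\delta\gamma\int_s^t\sum_i|\zeta^i_r|dr.$$
So $A=V-\delta\gamma\int_0^\cdot\sum_i|\zeta^i_r|dr$ is nondecreasing, and the integral bound follows from $EV_t\le2$. That bound also shows that the martingale has integrable variation.
\end{proof}

\begin{remark}
The process $A$ cannot be omitted. The function $\pi_t$ in (\ref{pi}) is continuous and strictly decreasing. By (\ref{exlimit}), every nonincreasing right-continuous function from $[0,T)$ to $[-1,1]$ therefore occurs as a limit $Y$, with $\zeta=0$. So $A$ may be singular or have jumps. It records the premium paid on positions that are individually negligible. It is analogous to the monotone term in the representation of $G$-martingales \cite{STZ}.
\end{remark}

\appendix
\section*{Appendix: Some basic results}
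\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{lemma}{0}\setcounter{equation}{0}

Give $\{0,1\}^n$ the uniform measure. The total influence of a function $f$ on it is $I(f)=\sum_iE|\Delta_if|$. We use Friedgut's theorem \cite{F} in the following form (see also \cite[Section 9.6]{OD}).

\begin{theorem}\label{thm:friedgut}
There is an absolute constant $C_F$ with the following property. For every $f:\{0,1\}^n\to\{0,1\}$ and every $m\ge2$, there is a function of at most $m$ coordinates, with values in $\{0,1\}$, that differs from $f$ with probability at most $C_FI(f)/\log m$.
\end{theorem}

The next lemma is a quantitative junta theorem on the solid cube, of the kind proved by Austin \cite{A}. The use of binary digits comes from \cite{BKKKL}.

\begin{lemma}\label{lem:bv}
Let $F:(0,1)^k\to[-1,1]$ be Lipschitz, and put $V=\sum_i\int|\partial_iF|$. For $N\ge2$,
$$\min_{|S|\le N}\|F-\Pi_SF\|_1\le\frac{C_0(1+V)}{\log N},$$
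where $\Pi_S$ integrates out the coordinates outside $S$ and $C_0$ is absolute.
\end{lemma}

\begin{proof}
We may assume $N\ge4$. Put $m=\lfloor\sqrt N\rfloor$. Let $F_n$ be the average of $F$ over dyadic cubes of side $2^{-n}$, regarded as a function of $kn$ binary digits. Changing the $r$th digit of the $i$th coordinate moves that coordinate by $2^{-r}$. It changes $F$, and hence $F_n$, by at most $2^{1-r}\int|\partial_iF|$ in $L^1$. Thus $I(F_n)\le2V$.

The total influence of $F_n$ is the integral over $\lambda\in(-1,1)$ of that of $1_{\{F_n>\lambda\}}$. We can therefore choose $\vartheta\in(0,1)$ so that the functions
$$f_j=1_{\{F_n>-1+2(j-\vartheta)/m\}},\qquad1\le j\le m,$$
satisfy $(2/m)\sum_jI(f_j)\le2V$. Moreover, $|F_n+1-(2/m)\sum_jf_j|\le2/m$.

Apply Theorem \ref{thm:friedgut} to each $f_j$. Then $F_n$ is within $2/m+2C_FV/\log m$, in $L^1$, of a function of at most $m^2\le N$ digits. These digits involve at most $N$ coordinates. Use (\ref{best}) and let $n\to\infty$.
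\end{proof}

The last lemma treats small and large increments separately. It combines Friedgut's use of hypercontractivity with an $L^1$ semigroup estimate of the type used in \cite{IHV}.

Give $\{0,1\}^k$ the product Bernoulli measure with parameter $p\in[q_0,1-q_0]$, where $q_0>0$. Let $P_s$ be the semigroup that resamples each coordinate at rate one. We use the standard hypercontractive inequality: for every $s>0$ there is $\rho=\rho(s,q_0)\in(1,2)$ such that $\|P_sb\|_2\le\|b\|_\rho$ for all $k$ and all functions $b$ (see \cite{DS}).

\begin{lemma}\label{lem:split}
Let $f:\{0,1\}^k\to[-1,1]$ and $\eta>0$. Put
\begin{gather*}
a_i=\Delta_if\,1_{\{|\Delta_if|\le\eta\}},\qquad b_i=\Delta_if-a_i,\\
\alpha=E\Big(\sum_i(1-x_i)a_i^2\Big)^{1/2},\qquad\beta=\sum_iE|b_i|.
\end{gather*}
For $s>0$ and $N\ge1$, with $c=1/\rho-1/2\in(0,1/2)$,
$$\min_{|S|\le N}\|f-\Pi_Sf\|_1\le\frac{6\alpha}{\sqrt{q_0}}+s\beta+\sqrt\beta\,(\beta/N)^c .$$
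\end{lemma}

\begin{proof}
Write $q=1-p$. For a set $J$ of coordinates, let $P^J_r$ resample only those in $J$, and put
$$F_J=\sum_{i\in J}(x_i-p)a_i,\qquad G_J=\sum_{i\in J}(x_i-p)b_i.$$
Then $-\frac d{dr}P^J_rf=P^J_r(F_J+G_J)$. Note that $a_i$ and $b_i$ do not depend on $x_i$.

We first estimate the contribution of $F_J$. Let $|\varphi|\le1$, and let $X$ have the law $P^J_r(x,\cdot)$. Its coordinates are independent. For $i\in J$, we have ${\rm Var}(X_i)\ge(1-e^{-r})pq$ and
$$\Delta_iP^J_r\varphi(x)=e^{-r}\,\frac{{\rm Cov}(\varphi(X),X_i)}{{\rm Var}(X_i)}.$$
Bessel's inequality gives
$$\sum_{i\in J}(\Delta_iP^J_r\varphi)^2\le\frac{e^{-2r}}{(1-e^{-r})pq}.$$
By symmetry of $P^J_r$ and the Cauchy--Schwarz inequality,
$$E[\varphi\,P^J_rF_J]=p\sum_{i\in J}E\big[(1-x_i)a_i\,\Delta_iP^J_r\varphi\big]\le\sqrt{\frac pq}\,\frac{e^{-r}}{\sqrt{1-e^{-r}}}\,\alpha .$$
Take the supremum over $\varphi$ and integrate:
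\begin{equation}\label{Fpart}
\int_0^\infty\|P^J_rF_J\|_1dr\le\frac{2\alpha}{\sqrt{q_0}}.
\end{equation}
With $J=\{1,\dots,k\}$ and $\|G_J\|_1\le\beta/2$, this gives
\begin{equation}\label{smooth}
\|f-P_sf\|_1\le\frac{2\alpha}{\sqrt{q_0}}+\frac{s\beta}2.
\end{equation}

Now let $S$ consist of the $N$ coordinates with the largest $E|b_i|$, or of all coordinates if $k\le N$. Let $J$ be its complement. Then $E|b_i|\le\beta/N$ for $i\in J$, and
$$P_sf-\Pi_SP_sf=P_s\int_0^\infty P^J_rF_Jdr+W,\qquad W=\int_0^\infty P^J_rP_sG_Jdr.$$
The first term is bounded in $L^1$ by (\ref{Fpart}).

For the second, put $\psi_i=e^{-s}(x_i-p)P_sb_i$, so that $P_sG_J=\sum_{i\in J}\psi_i$. Expand in the orthonormal product basis indexed by subsets $Q$ of the coordinates. The coefficient $\hat\psi_i(Q)$ vanishes unless $i\in Q$. Hence $\hat W(Q)=0$ if $Q\cap J=\emptyset$, and otherwise
$$\hat W(Q)=\frac1{|Q\cap J|}\sum_{i\in Q\cap J}\hat\psi_i(Q).$$
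By the Cauchy--Schwarz inequality, hypercontractivity and $|b_i|\le2$,
$$\|W\|_2^2\le\sum_{i\in J}\|\psi_i\|_2^2\le\sum_{i\in J}\|b_i/2\|_\rho^2\le\sum_{i\in J}(E|b_i|)^{2/\rho}\le\beta(\beta/N)^{2c}.$$
Finally, $\|f-\Pi_Sf\|_1\le2\|f-P_sf\|_1+\|P_sf-\Pi_SP_sf\|_1$. Together with (\ref{smooth}), this proves the lemma.
\end{proof}

\end{document}
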